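\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\pmo}{\{-1,1\}}

\begin{document}

\title{The Optimal Bias of Entanglement-Assisted Random Access Codes\\ for Boolean Functions Is Single-Letter and Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $f$-random access code compresses $n$ bits into $m$ bits or qubits so that a Boolean function $f$ can later be evaluated on any $k$ of them. We study its optimal bias, averaged over the input and the $k$ positions, when $f$ is fixed, $n\to\infty$ and $m/n\to R\in(0,1)$. For classical messages with shared finite-dimensional entanglement we determine this bias exactly. It is the best bias with which $f$ can be evaluated after each of its inputs has passed through one and the same classical-quantum channel of Holevo information at most $R$. Restricting the formula to classical channels gives the optimum of classical codes, which is computable. The entanglement-assisted optimum is \emph{not} computable. At every rational rate, no algorithm approximates it within any constant factor from the truth table of a total function $f$, and for partial functions it is undecidable whether it is at least $0.99$ or at most $0.01$. In particular, neither noise stability nor any other computable parameter of $f$ characterizes it up to a constant factor.
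\end{abstract}

\section{Introduction}

A random access code (RAC) stores a long string in a short message from which any chosen bit can be guessed. The message may consist of bits, of qubits (QRAC), or of bits assisted by shared entanglement (EARAC). When its length is a fixed fraction of the length of the string, the choice makes no difference: the three optimal success probabilities have the same limit, which is given by the binary entropy function.

Doriguello and Montanaro~\cite{DM} asked the receiver for more, namely the value of a Boolean function $f$ on any $k$ of the stored bits. Their results suggested that the answer is again simple. The receiver obtains noisy copies of the bits, the bias is governed by the noise stability of $f$, and quantum resources change little. They had no upper bound for entanglement-assisted codes, and left one as an open problem.

In this paper we find the optimal average bias of entanglement-assisted codes for every fixed $f$ and every rate in $(0,1)$. The first part of the suggested picture is correct: an optimal code can be taken to simulate independent noise on each bit. However, the best noise is a quantum channel that depends on $f$, and this dependence is rich enough to encode the halting problem.

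\subsection{Related Work}

Let $h$ be the binary entropy function, and define $q_R\in(0,1)$ by $1-h(\frac{1+q_R}{2})=R$. A guess has \emph{bias} $\varepsilon$ if it is correct with probability $\frac12+\frac12\varepsilon$. The classical codes of Ambainis \emph{et al.}~\cite{ANTV} recover one bit with bias $q_R-o(1)$ at rate $R$. Nayak's entropy argument~\cite{Nayak} shows that qubits do no better, and it also applies to the EARACs studied by Paw\l{}owski and \.{Z}ukowski~\cite{PZ}. Ben-Aroya, Regev and de Wolf~\cite{BRW} bounded the bias of QRACs for the parity of $k=o(n)$ bits by $C_\eta(\eta m/n)^{k/2}$, for every $\eta>2\ln2$. For general $f$ the following is known, where $\operatorname{Stab}_q[f]=\sum_Tq^{|T|}\widehat f(T)^2$.

\begin{thm}[\cite{DM}]
If $m\mid n$ and $k=o(\sqrt m)$, there is an $f$-EARAC of average bias at least $(1-o(1))\operatorname{Stab}_{\sqrt{m/n}}[f]$. If $k=o(n)$ and $\eta>2\ln2$, every $f$-QRAC has bias at most $C_\eta2^{\deg(f)-1}\operatorname{Stab}_{\sqrt{\eta m/n}}[f]$.
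\end{thm}

The parameter $\sqrt{m/n}$ is not exactly optimal even for one bit, since $q_R>\sqrt R$; see Kondo \emph{et al.}~\cite{Kondo} and Liu~\cite{Liu}. Large quantum advantages are known for hidden matching problems~\cite{GKKRW,BDKV}, in which the receiver's query involves a growing number of positions.

Our source of undecidability is the theorem $\mathsf{MIP}^*=\mathsf{RE}$ of Ji \emph{et al.}~\cite{JNVWY}. Uncomputability results are also known for capacities of quantum channels~\cite{BMZ,QCap}, where the hard instance is placed in a given channel. In our problem the source is a string of uniform bits, the communication is noiseless, and the only datum is the truth table of $f$.

\subsection{Our Results}

A \emph{partial Boolean function} is a nonzero map $f:\pmo^k\to\{-1,0,1\}$, where $0$ marks the inputs outside its domain. Its density is $\mu(f)=\E_z|f(z)|$, and it is \emph{total} if $\mu(f)=1$.

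\begin{defn}
In an $n\mapsto m$ $f$-random access code, Alice holds $x\in\pmo^n$ and sends one message to Bob, who holds a sequence $S$ of $k$ distinct positions and guesses $f(x_S)$. The parties share randomness. The message has $m$ bits in an $f$-RAC and $m$ qubits in an $f$-QRAC. An $f$-EARAC is an $f$-RAC in which they also share an entangled state of arbitrary finite dimension. The bias is taken over uniform $x$ and $S$, conditioned on $f(x_S)\ne0$. We write $\beta_C(f,R)$, $\beta_Q(f,R)$ and $\beta_E(f,R)$ for the lower limits, as $n\to\infty$, of the three optimal biases with $m=\lfloor Rn\rfloor$.
\end{defn}

This averaged bias is the one used in~\cite[Section~4]{DM}, and it is the one that noise stability measures. We do not determine the worst-case bias.

\begin{defn}
A \emph{channel} $W$ consists of two density matrices $W_1,W_{-1}$ of the same finite dimension. It is \emph{classical} if they commute. Its \emph{Holevo information} $\chi(W)$ is the mutual information between a uniform input bit and the output. For $g:\pmo^k\to\mathbb R$ let
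\[
v(g;W)=\Big\|\E_{z\in\pmo^k}g(z)\,W_{z_1}\otimes\cdots\otimes W_{z_k}\Big\|_1 .
\]
\end{defn}

By Helstrom's theorem, $v(f;W)/\mu(f)$ is the optimal bias of guessing $f(z)$ from $k$ independent uses of $W$.

\begin{thm}\label{thm:formula}
Let $f$ be a total or partial Boolean function and let $R\in(0,1)$.
\begin{enumerate}[(a)]
\item $\beta_E(f,R)=\sup\{v(f;W)/\mu(f):\chi(W)\le R\}$.
\item $\beta_C(f,R)$ is the same supremum over classical channels. For rational $R$ it can be computed from $f$ to any precision.
\item $\beta_C(f,R)\le\beta_Q(f,R)\le\beta_E(f,R)$. Moreover, $\beta_Q(f,R)\ge v(f;W)/\mu(f)$ whenever $\frac12(W_1+W_{-1})$ has entropy at most $R$.
\end{enumerate}
In (a) and (b) the lower limit is a limit.
\end{thm}

The formula is free of $n$, but the dimension of $W$ is unbounded. Our main result shows that this cannot be repaired.

\begin{thm}\label{thm:main}
Fix rationals $R,\eta\in(0,1)$. There is an algorithm that maps a Turing machine to a partial Boolean function $f$, a total Boolean function $f'$ and a rational $t>0$ such that:
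\begin{enumerate}[(a)]
\item if the machine halts, then $\beta_E(f,R)\ge1-\eta$ and $\beta_E(f',R)\ge(1-\eta)t$;
\item if it does not halt, then $\beta_E(f,R)\le\eta$ and $\beta_E(f',R)\le\eta t$.
\end{enumerate}
\end{thm}

In particular, no computable function of $f$ and the accuracy bounds the dimension of a nearly optimal channel, since otherwise $\beta_E$ could be found by exhaustive search. Two further consequences concern codes without entanglement as well.

\begin{cor}\label{cor:adv}
For all rational $R,\eta\in(0,1)$ there is a partial function $f$ with $\beta_Q(f,R)\ge1-\eta$ and $\beta_C(f,R)\le\eta$, and a total function $f'$ with $\beta_C(f',R)<\eta\,\beta_Q(f',R)$.
\end{cor}

\begin{cor}\label{cor:xor}
Let $R\in(0,1)$. Taking the XOR of $N$ copies of $f$ on disjoint variables raises $\beta_C$ and $\beta_E$ exactly to the power $N$. For the parity of $k$ bits, $\beta_C=\beta_Q=\beta_E=q_R^k$.
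\end{cor}

As $q_R^2\sim(2\ln2)R$ for $R\to0$, the constant $2\ln 2$ of~\cite{BRW} is the right one for fixed $k$, with or without entanglement.

The upper bound in Theorem~\ref{thm:formula} begins by revealing $o(n)$ random bits to Bob. For a classical message this is the pinning method of~\cite{Montanari,RT}, and it makes a few random bits almost independent given the message. For a quantum message, exact conditional independence gives a tensor decomposition~\cite{HJPW}, but approximate conditional independence need not~\cite{ILW}. Quantum correlation rounding~\cite{BH} is formulated for local measurements, whereas Bob measures an exponentially large system as a whole. We show instead that the operators which decode different positions almost commute, and that this suffices to determine the trace norms that we need. We then extract a channel by filtering with averages of these operators, in the spirit of St{\o}rmer's de Finetti theorem~\cite{Stormer}.

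Theorem~\ref{thm:main} has two ingredients. First, Boolean functions can test a channel. A bias can only reward Bob for knowing something. Under the constraint $\chi\le R$, however, the chain rule turns ignorance of one quantity into knowledge of others, so tests of either sign become available. Second, the numbers $v(g;W)$ give access to noncommutative correlation functions of $W$, and we can hide a strategy for a nonlocal game in these.

Section~\ref{sec:lower} gives the protocols, Section~\ref{sec:upper} the upper bound, and Section~\ref{sec:unc} the reduction.

\section{Preliminaries}

Hilbert spaces are finite-dimensional, $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ is the Schatten norm, and entropies are in bits.

A \emph{pair} $(\rho,D)$ consists of Hermitian operators with $-\rho\le D\le\rho$ and $\Tr\rho\le1$. It is \emph{normalized} if $\Tr\rho=1$. In that case the operators $\frac12(\rho\pm D)$ describe a random bit $V$ with quantum side information $B$. We identify a channel with the normalized pair given by $W_{\pm1}=\rho\pm D$; these are exactly the normalized pairs with $\Tr D=0$. Powers of $\rho$ are taken on its support. We write
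\[
D=\rho^{1/2}a\rho^{1/2},\qquad \sigma_w(A)=\rho^{iw}A\rho^{-iw}\quad(w\in\mathbb C),
\]
where $a$ is a Hermitian contraction on the support of $\rho$. For $g:\pmo^k\to\mathbb R$ put
\[
D_g=\sum_{T\subseteq[k]}\widehat g(T)\,D^{\otimes T}\otimes\rho^{\otimes[k]\setminus T}.
\]
Then $v(g;W)=\|D_g\|_1$, and we use this as the definition of $v$ for every normalized pair. Note that $v(g\otimes g';W)=v(g;W)v(g';W)$, where $(g\otimes g')(z,z')=g(z)g'(z')$.

Define
\[
F(\rho,D)=\tfrac12\sum_\pm\Tr(\rho\pm D)\log_2(\rho\pm D)-\Tr\rho\log_2\rho .
\]
This function is homogeneous and additive over direct sums. It equals $1-H(V|B)$ for a normalized pair, and $\chi(W)$ for a channel. For a normalized pair, an even $d\ge2$ and $\theta\in[0,1]$, let
\begin{align*}
M_d&=\int_0^\infty\Tr\big[((\rho+s)^{-1}D)^d\big]\,ds,\\
E(\theta)&=\Tr(D-\theta\rho)_++\Tr(-D-\theta\rho)_+=\tfrac12\|D-\theta\rho\|_1+\tfrac12\|D+\theta\rho\|_1-\theta .
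\end{align*}
The function $E$ is convex and $2$-Lipschitz, with $E(0)=\|D\|_1$ and $E(1)=0$. Parts (a) and (b) below are forms of Frenkel's integral formula and its extensions~\cite{Frenkel,HT,LHC}. We include the short proofs.

\begin{lem}\label{lem:int}
For every normalized pair, even $d\ge2$ and $\lambda\in[0,1]$:
\begin{enumerate}[(a)]
\item $M_d=d\int_0^1\theta^{d-2}E(\theta)\,d\theta$, and in particular $0\le M_d\le1$.
\item $F(\rho,\lambda D)=\frac1{\ln2}\sum_{d\text{ even}}\lambda^dM_d/d$, and $F(\rho,D)\le\|D\|_1$.
\item With $\kappa(t)=(2\sin\pi(1/d+it))^{-1}$ and $t_d=-t_1-\dots-t_{d-1}$,
\[
M_d=2\pi\int_{\mathbb R^{d-1}}\Tr\Big[\prod_{j=1}^d\rho^{1/d+it_j}a\Big]\prod_{j=1}^d\kappa(t_j)\,dt_1\cdots dt_{d-1}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) By Sylvester's law of inertia, $(\rho+s)^{-1/2}D(\rho+s)^{-1/2}$ has as many eigenvalues above $\theta$ as $D-\theta\rho$ has above $\theta s$. The integral of this number over $s$ is $\Tr(D-\theta\rho)_+/\theta$. Add the same quantity for $-D$ and integrate against $d\theta^{d-1}$. The bound follows from $E(\theta)\le(1-\theta)\|D\|_1$.

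(b) The derivative of $F(\rho,\lambda D)\ln2$ in $\lambda$ is
\[
\tfrac12\Tr D[\ln(\rho+\lambda D)-\ln(\rho-\lambda D)]=\tfrac12\int_0^\infty\Tr D[(\rho-\lambda D+s)^{-1}-(\rho+\lambda D+s)^{-1}]\,ds .
\]
Expanding the resolvents gives $\sum_{d\text{ even}}\lambda^{d-1}M_d$. Hence, by (a), $F(\rho,D)\ln2=\int_0^1E(\theta)(1-\theta^2)^{-1}d\theta\le\|D\|_1\ln2$.

(c) The integrand defining $M_d$ is $\Tr[(\frac\rho{\rho+s}a)^d]$. Mellin inversion gives $\frac y{1+y}=\int y^{1/d+it}\kappa(t)\,dt$ for $y>0$. Expand the trace in an eigenbasis of $\rho$, apply this to each of the $d$ factors, and integrate over $\ln s$ using the convolution theorem.
\end{proof}

Together with the Holevo bound and Fano's inequality, part (b) shows that
\begin{equation}\label{eq:dist}
\chi(W)\le\|D\|_1,\qquad\text{and}\qquad \|D\|_1\le q_R\ \text{ if }\chi(W)\le R .
\end{equation}
The next lemma approximates the trace norm with no dependence on the dimension.

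\begin{lem}\label{lem:approx}
Let $\delta>0$ and $C\ge1$.
\begin{enumerate}[(a)]
\item One can compute finitely many rationals $c_l$ and $\lambda_l\in(0,1]$ such that $\big|\|D\|_1-\sum_lc_lF(\rho,\lambda_lD)\big|\le\delta$ for every normalized pair.
\item There is a finite linear combination $\Lambda(\rho,c)$ of expressions $\Tr[\rho\,\sigma_{w_1}(c)\cdots\sigma_{w_d}(c)]$ such that $\big|\|\rho^{1/2}c\rho^{1/2}\|_1-\Lambda(\rho,c)\big|\le\delta$ for every full-rank state $\rho$ and every Hermitian $c$ with $\|\sigma_w(c)\|\le C$ for $|\operatorname{Im}w|\le2$.
\end{enumerate}
\end{lem}
\begin{proof}
Average $E(\theta)$ against the probability density proportional to $(1-\theta^2)^r$. The result is $\|D\|_1+O(r^{-1/2})$, and by Lemma~\ref{lem:int}(a) it is a fixed linear combination of $M_2,\dots,M_{2r+2}$.

For (a), the power series in Lemma~\ref{lem:int}(b) has bounded coefficients. So finite differences at small $\lambda$ approximate each $M_d$ with a known error.

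For (b), apply Lemma~\ref{lem:int}(c) with $a=c/C$. The trace there equals $\Tr[\rho\,\sigma_{w_1}(a)\cdots\sigma_{w_d}(a)]$, where $iw_j=j/d+i(t_1+\dots+t_j)$. By Cauchy's estimate it is bounded and Lipschitz in the $t_j$, with constants depending only on $d$. Since $\kappa$ decays exponentially, one finite Riemann sum works for all $\rho$ and $c$.
\end{proof}

We shall use three known results.

\begin{fact}[\cite{BSST,BHLSW,BDHSW,Schumacher}]\label{fact:sim}
Let $W$ be a channel and $R>\chi(W)$. With shared entanglement and $Rn$ bits of communication, Alice can give Bob the state $W_{x_1}\otimes\dots\otimes W_{x_n}$ up to an error in trace norm whose average over $x$ tends to zero. Shared randomness suffices if $W$ is classical. If $R$ exceeds the entropy of $\frac12(W_1+W_{-1})$, then $Rn$ qubits suffice without entanglement.
\end{fact}

\begin{fact}[\cite{RR} combined with \cite{TCR}]\label{fact:hash}
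Given $\eta>0$ one can compute $c$ such that the following holds for every bit $V$ with quantum side information $B$, of any dimension, and every $N\ge c$. Take $N$ independent copies and a uniformly random linear map $G:\mathbb F_2^N\to\mathbb F_2^\ell$. If $\ell\ge NH(V|B)+c\sqrt N$, then $V^N$ can be recovered from $(B^N,G,GV^N)$ with probability at least $1-\eta$. If $\ell\le NH(V|B)-c\sqrt N$, then $GV^N$ is within trace distance $\eta$ of being uniform and independent of $(B^N,G)$.
\end{fact}

In a two-player game with common question and answer sets, we call $((q,\alpha),(q',\alpha'))$ \emph{forbidden} if the questions $(q,q')$ are asked with positive probability and the answers $(\alpha,\alpha')$ are then rejected.

\begin{fact}[\cite{JNVWY}; see~\cite{MNY} for the synchronous formulation]\label{fact:mip}
There is a computable map from Turing machines to such games with the following properties. If the machine halts, there are projective measurements $\{\Pi_{q\alpha}\}_\alpha$ on some $\mathbb C^N$ with $\Tr\Pi_{q\alpha}\Pi_{q'\alpha'}=0$ for all forbidden pairs. Otherwise, every finite-dimensional entangled strategy wins with probability at most $1/2$.
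\end{fact}

\section{Bias Lower Bounds}\label{sec:lower}

\begin{prop}\label{prop:lower}
The lower bounds on $\beta_E$, $\beta_C$ and $\beta_Q$ in Theorem~\ref{thm:formula} hold. For rational $R$, the supremum over classical channels is computable.
\end{prop}
\begin{proof}
Apply Fact~\ref{fact:sim} to the first $(1-\delta)n$ bits of $x$. With probability at least $1-k\delta-o(1)$ all of $S$ lies among them, and Bob performs the Helstrom measurement on the corresponding $k$ outputs. Otherwise he guesses at random. Let $n\to\infty$ and then $\delta\to0$. The inequality $\beta_C\le\beta_Q$ is immediate.

A classical channel is described by the distribution of the posterior mean $\Theta\in[-1,1]$ of its input. Then $v(f;W)=\E|f(\Theta_1,\dots,\Theta_k)|$, with independent $\Theta_j$ and $f$ extended multilinearly. Merge all outputs whose posterior means lie in the same interval of length $\delta$. This does not increase $\chi$, and it changes $v$ by at most $k\delta$. Erasing the output with probability $\delta$ multiplies $\chi$ by $1-\delta$ and changes $v$ by at most $2k\delta$. Hence a search over a finite grid of channels with $O(1/\delta)$ outputs finds the supremum to within $O(k\delta)$.
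\end{proof}

\section{Bias Upper Bounds}\label{sec:upper}

We may fix the shared randomness to its best value. Let $\rho_x$ be Bob's entire state once he has the message. In all three models
\begin{equation}\label{eq:dom}
\rho_x\le2^m\omega\quad\text{for all }x,
\end{equation}
for some state $\omega$. For an $f$-RAC or $f$-QRAC, take the maximally mixed state. For an $f$-EARAC, write $\rho_x=\sum_c|c\rangle\langle c|\otimes\tau_{c|x}$. The state $\tau=\sum_c\tau_{c|x}$ does not depend on $x$, so we can take $\omega=2^{-m}I\otimes\tau$. Theorem~\ref{thm:formula} therefore follows from Proposition~\ref{prop:lower} and the next result.

\begin{thm}\label{thm:upper}
Fix $f$ and $R\in(0,1)$. For every sequence of encodings satisfying~\eqref{eq:dom} with $m\le Rn+o(n)$,
\[
\limsup_{n\to\infty}\ \E_S\Big\|\E_xf(x_S)\rho_x\Big\|_1\le v^*:=\sup_{\chi(W)\le R}v(f;W).
\]
If the $\rho_x$ commute for each $n$, the supremum can be restricted to classical channels.
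\end{thm}

The proof occupies this section. Operators depend on $n$, and $X\approx Y$ means $\|X-Y\|_1\to0$. We pass to a subsequence attaining the upper limit, and to further subsequences when needed. Drawing the $k$ positions independently changes the left-hand side by $O(k^2/n)$, so we do that.

\subsection{Decoding Operators}

For a pair $(\rho,D)$ and $g\in L^1(\mathbb R)$ let
\[
a^g=\int g(t)\sigma_t(a)\,dt,\qquad\text{so that}\qquad\|a^g\|\le\|g\|_{L^1},\quad(a^g)^\dagger=a^{\bar g}.
\]
Let $\mathcal G$ be the linear span of the Gaussians $e^{-c(t-w)^2}$ with $c>0$ and $w\in\mathbb C$. It is dense in $L^1$. For $g\in\mathcal G$, shifting the contour gives $\sigma_w(a^g)=a^{g(\cdot-w)}$. Thus these operators stay bounded, uniformly in the pair, when moved through $\rho$ by the rule $A\rho=\rho\,\sigma_i(A)$.

For $s\in\mathbb R$ define
\[
J_s(A)=\tfrac12(e^{s/2}A\rho+e^{-s/2}\rho A),\qquad\langle A,A'\rangle_s=\Tr A^\dagger J_s(A'),\qquad |A|_s^2=\langle A,A\rangle_s .
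\]
This is a positive semidefinite inner product. Let $L^s=a^{g_s}$, where $g_s(t)=e^{-ist}\sech(\pi t)$. If $\lambda_\mu$ are the nonzero eigenvalues of $\rho$, then $L^s_{\mu\nu}=a_{\mu\nu}\sech\frac12(\ln(\lambda_\mu/\lambda_\nu)-s)$. Consequently
\begin{equation}\label{eq:syl}
J_s(L^s)=D,\qquad\|L^s\|\le1,\qquad|L^s|_s^2\le1 .
\end{equation}
With the notation $A\circ A'=\frac12(AA'+A'A)$, the case $s=0$ reads $D=L^0\circ\rho$.

\begin{lem}\label{lem:stab}
Let $(\rho,D)$ and $(\rho',D')$ be two sequences of pairs on the same spaces, and let primes mark objects built from the second. Suppose that $|L'^s-L^s|'_s\to0$ for almost every $s$. Then, for every $g\in L^1$,
\[
a^g\rho'\approx a'^g\rho'\qquad\text{and}\qquad\rho'a^g\approx\rho'a'^g .
\]
The hypothesis holds if $J'_s(L^s)\approx D'$ for every $s$.
\end{lem}
\begin{proof}
Let $X_s=L'^s-L^s$. By Cauchy--Schwarz, $\|X_s\rho'\|_1\le\|X_s\rho'^{1/2}\|_2\to0$ for almost every $s$, and likewise $\|\rho'X_s\|_1\to0$. Both norms are at most $2$. For $g\in\mathcal G$, the function $g(t)\cosh(\pi t)$ is a Schwartz function, so it equals $\int\xi(s)e^{-ist}ds$ for an integrable $\xi$. Thus $a'^g-a^g=\int\xi(s)X_s\,ds$, and dominated convergence applies. Density extends the conclusion to $L^1$. Finally, \eqref{eq:syl} gives
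\[
(|X_s|'_s)^2=\Tr X_s^\dagger(D'-J'_s(L^s))\le2\|D'-J'_s(L^s)\|_1.\qedhere
\]
\end{proof}

\subsection{Revealing Random Bits}

The \emph{marginal pair} of an encoding is
\[
\Big(\E_{x,i}\rho_x\otimes|i\rangle\langle i|,\ \ \E_{x,i}x_i\,\rho_x\otimes|i\rangle\langle i|\Big).
\]
\emph{Pinning} $t$ times replaces $\rho_x$ by $\rho_x\otimes(\E_i|i,x_i\rangle\langle i,x_i|)^{\otimes t}$. This does not decrease the bias, and it preserves~\eqref{eq:dom} with $m+t$ in place of $m$.

Let $\Psi_s(t)\in[0,1]$ be the value of $|L^s|_s^2$ for the marginal pair after $t$ pins. Let $(\rho,D)$ and $(\rho',D')$ be the marginal pairs after $t$ and $t+r$ pins. The first is a partial trace of the second. Hence, by~\eqref{eq:syl}, both $\langle L^s\otimes I,L^s\otimes I\rangle'_s$ and $\langle L^s\otimes I,L'^s\rangle'_s$ equal $\Psi_s(t)$, and
\begin{equation}\label{eq:pyth}
\big(|L'^s-L^s\otimes I|'_s\big)^2=\Psi_s(t+r)-\Psi_s(t).
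\end{equation}
In particular, $\Psi_s$ is nondecreasing. Put $r_n=\lfloor n^{1/4}\rfloor$. By telescoping, there is a $t\le\sqrt n$ for which the average of $\Psi_s(t+r_n)-\Psi_s(t)$ over a standard Gaussian $s$ is at most $1/r_n$. Along a subsequence, this difference tends to zero for almost every $s$. From now on $\rho_x$ denotes the encoding pinned $t$ times, restricted to the support of its average. It still satisfies the hypotheses of Theorem~\ref{thm:upper}.

Adjoin $n$ registers, called \emph{sites}, holding independent uniform positions $\mathbf i=(i_1,\dots,i_n)$. For a fixed finite set $T$ of sites let
\[
D_T=\E_{x,\mathbf i}\Big(\prod_{j\in T}x_{i_j}\Big)\rho_x\otimes|\mathbf i\rangle\langle\mathbf i|,\qquad\rho=D_\emptyset .
\]
Our task is to bound $\|\sum_{T\subseteq[k]}\widehat f(T)D_T\|_1$. Let $a_j$ and $L_j^s$ belong to the pair $(\rho,D_{\{j\}})$. They act trivially on the other sites. Let $\mathcal A_j$ be the algebra of polynomials in the $a_j^g$, $g\in\mathcal G$, where the polynomial and the functions $g$ do not depend on $n$. Let $\mathcal A$ be the algebra generated by all the $\mathcal A_j$. These algebras consist of bounded sequences, and they are closed under adjoints and under every $\sigma_w$.

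\begin{lem}\label{lem:comm}
\begin{enumerate}[(a)]
\item If $j\notin T$, then $D_{T\cup\{j\}}\approx L_j^0\circ D_T$.
\item If $A\in\mathcal A_j$ and $A'\in\mathcal A_l$ with $j\ne l$, and $C,C'\in\mathcal A$, then $C[A,A']C'\rho\approx0$.
\end{enumerate}
\end{lem}
\begin{proof}
For $y\in\pmo^T$, let $(\rho_y,D_y)$ be obtained from $(\rho,D_{\{j\}})$ by inserting in the expectation the indicator that $x_{i_l}=y_l$ for all $l\in T$. Write $a_y$ and $L_y^s$ for its operators. Up to idle registers, the direct sum of these pairs over $y$ is the marginal pair after $|T|$ further pins. By~\eqref{eq:pyth} and the choice of $t$, Lemma~\ref{lem:stab} applies to $(\rho,D_{\{j\}})$ and $(\rho_y,D_y)$. It gives $D_y=L^0_y\circ\rho_y\approx L^0_j\circ\rho_y$. For $g\in\mathcal G$ it also gives
\[
a_j^g\rho_y\approx a_y^g\rho_y=\rho_y\,a_y^{g(\cdot-i)}\approx\rho_y\,a_j^{g(\cdot-i)}=\rho_y\,\sigma_i(a_j^g).
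\]
Multiply by $\prod_{l\in T}y_l$ and sum over $y$. This proves (a), and shows that $AD_T\approx D_T\sigma_i(A)$ for every generator $A=a_j^g$.

Take $T=\{l\}$ and a real $\tau$. Apply the last relation to $\sigma_{-\tau}(A)$ and conjugate by the unitary $\rho^{i\tau}$ to get $A\sigma_\tau(D_T)\approx\sigma_\tau(D_T)\sigma_i(A)$. Now integrate against any $g'\in\mathcal G$, using dominated convergence. We have $\int g'(\tau)\sigma_\tau(D_T)\,d\tau=A'\rho$ with $A'=\sigma_{-i/2}(a_l^{g'})$, and every generator of $\mathcal A_l$ has this form. Therefore
\[
AA'\rho\approx A'\rho\,\sigma_i(A)=A'A\rho .
\]
Finally, $\|CXC'\rho\|_1\le\|C\|\,\|X\rho\|_1\,\|\sigma_i(C')\|$ for any $X$. This gives (b) for generators, and the Leibniz rule gives it for polynomials.
\end{proof}

\subsection{A Polynomial for the Bias}

Fix $\delta\in(0,1)$. Constants in $O(\cdot)$ depend only on $f$ and $R$ unless we say otherwise. Choose a real $g\in\mathcal G$ within $\delta$ of $g_0$ in $L^1$, and put
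\[
\ell_j=a_j^g,\qquad c_j=\tfrac12\big(\sigma_{i/2}(\ell_j)+\sigma_{-i/2}(\ell_j)\big).
\]
Both are Hermitian, and $\|\ell_j-L_j^0\|\le\delta$. If $C$ is a product of elements from sites other than $j$, then Lemma~\ref{lem:comm}(b) gives
\[
\ell_j\circ(\rho^{1/2}C\rho^{1/2})=\tfrac12\rho^{1/2}\big(\sigma_{i/2}(\ell_j)C+C\sigma_{-i/2}(\ell_j)\big)\rho^{1/2}\approx\rho^{1/2}c_jC\rho^{1/2}.
\]
By Lemma~\ref{lem:comm}(a) and induction, $D_T$ is within $(1+\delta)^{|T|}-1+o(1)$ of $\rho^{1/2}(\prod_{j\in T}c_j)\rho^{1/2}$ in trace norm. Let $c$ be the Hermitian part of $\sum_T\widehat f(T)\prod_{j\in T}c_j$. Then
\[
\Big\|\sum_T\widehat f(T)D_T\Big\|_1=\|\rho^{1/2}c\rho^{1/2}\|_1+O(\delta)+o(1).
\]
For $|\operatorname{Im}w|\le2$, the norm of $\sigma_w(c)$ is bounded in terms of $f$ and $g$ alone. So Lemma~\ref{lem:approx}(b) replaces the norm on the right by $\Lambda(\rho,c)$, with error $\delta$. Expand $\Lambda$, sort each product by site using Lemma~\ref{lem:comm}(b), and split each site's factor into Hermitian and anti-Hermitian parts. We obtain self-adjoint polynomials $e^1,\dots,e^p$ in the symbols $a^{g'}$, $g'\in\mathcal G$, and coefficients $b_\alpha$, all independent of $n$, such that
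\begin{equation}\label{eq:code}
\Big\|\sum_T\widehat f(T)D_T\Big\|_1=\operatorname{Re}\sum_{\alpha\in[p]^k}b_\alpha\Tr\big[\rho\,e_1^{\alpha_1}\cdots e_k^{\alpha_k}\big]+O(\delta)+o(1).
\end{equation}
Here $e_j^\alpha$ is $e^\alpha$ evaluated at site $j$. We include $e^1=a^g$ in the list, so that $e^1_j=\ell_j$.

The same calculation applies to the $k$-th tensor power of any normalized pair $W'=(\rho',D')$. There both parts of Lemma~\ref{lem:comm} hold exactly, and the traces factorize. Define $u(W')\in\mathbb R^p$ by $u_\alpha(W')=\Tr[\rho'e^\alpha(a')]$, and let $P(u)=\operatorname{Re}\sum_\alpha b_\alpha u_{\alpha_1}\cdots u_{\alpha_k}$. Then
\begin{equation}\label{eq:prod}
v(f;W')=P(u(W'))+O(\delta).
\end{equation}

\subsection{Extracting a Channel}

Pass to a subsequence along which all the limits
\[
\varphi(u_{\alpha_1}\cdots u_{\alpha_r})=\lim_n\Tr[\rho\,e_1^{\alpha_1}\cdots e_r^{\alpha_r}]
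\]
exist. By Lemma~\ref{lem:comm}(b) and the symmetry between sites, they are real and symmetric in the indices. They therefore define a linear functional $\varphi$ on $\mathbb R[u_1,\dots,u_p]$ with $\varphi(1)=1$.

Choose $p$ disjoint sets of $N$ sites, none containing site $1$. Let $\bar e^\alpha$ be the average of $e_j^\alpha$ over the $\alpha$-th set. For a real polynomial $\psi$ let $K=\psi(\bar e^1,\dots,\bar e^p)$, with any fixed ordering of factors. In a product of averages, all but a fraction $O(1/N)$ of the terms involve distinct sites. Thus, for large $n$,
\begin{equation}\label{eq:filter}
\Tr[\rho K^\dagger K]=\varphi(\psi^2)+O(1/N),\qquad\Tr[\rho K^\dagger e_1^\alpha K]=\varphi(\psi^2u_\alpha)+O(1/N),
\end{equation}
with constants that depend on $\psi$ and the $e^\alpha$. Let $b$ bound all the norms $\|e_j^\alpha\|$. The same argument, applied to $K^\dagger(b^2-(\bar e^\alpha)^2)K\ge0$, shows that $\varphi(\psi^2(b^2-u_\alpha^2))\ge0$. So $\varphi(\psi\psi')$ is a semidefinite inner product for which the multiplications by $u_\alpha$ are bounded, commuting and self-adjoint. By the spectral theorem, $\varphi$ is integration against a probability measure $\nu$ on $[-b,b]^p$. Equation~\eqref{eq:code} now gives
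\begin{equation}\label{eq:mix}
\limsup_n\Big\|\sum_T\widehat f(T)D_T\Big\|_1\le\int P\,d\nu+O(\delta).
\end{equation}
By Lemma~\ref{lem:comm}(a), $\Tr[\ell_1\circ(\ell_2\circ\rho)]$ is within $3\delta+o(1)$ of $\Tr D_{\{1,2\}}=1/n$. Hence $\int u_1^2\,d\nu\le3\delta$.

\begin{lem}\label{lem:extract}
Every $u$ in the support of $\nu$ satisfies $P(u)\le v^*+O(\delta+|u_1|)$.
\end{lem}
\begin{proof}
Fix $\epsilon>0$. By approximating a bump function near $u$, choose a polynomial $\psi$ such that $\psi^2\nu$ is a probability measure whose mean is within $\epsilon$ of $u$ in each coordinate. Fix a large $N$ and consider the normalized pair
\[
W'=(\rho',D')=\big(K\rho K^\dagger,\ KD_{\{1\}}K^\dagger\big)/\zeta,\qquad\zeta=\Tr K\rho K^\dagger .
\]
By~\eqref{eq:filter}, $\zeta\ge1/2$ for large $n$.

\emph{The moments of $W'$.} The operator $L_1^s$ and its adjoint are approximated in norm, uniformly in $n$, by elements of $\mathcal A_1$. Since $K$ involves only other sites, Lemma~\ref{lem:comm}(b) gives $[K,L_1^s]\rho\approx0$ and $\rho[L_1^s,K^\dagger]\approx0$. Hence $J'_s(L_1^s)\approx KJ_s(L_1^s)K^\dagger/\zeta=D'$, and Lemma~\ref{lem:stab} applies. For a product of generators $A_1,\dots,A_r$ of $\mathcal A_1$, with primed counterparts $A'_1,\dots,A'_r$, induction on $r$ gives
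\[
A_1\cdots A_r\rho'\approx A_1\cdots A_{r-1}\rho'\sigma'_i(A'_r)\approx A'_1\cdots A'_{r-1}\rho'\sigma'_i(A'_r)=A'_1\cdots A'_r\rho'.
\]
So $u_\alpha(W')=\Tr[\rho'e_1^\alpha]+o(1)$. By~\eqref{eq:filter}, this is within $2\epsilon$ of $u_\alpha$ for large $N$ and $n$. In particular, $\tau:=|\Tr D'|=|\Tr\rho'L'^0|\le|u_1|+\delta+2\epsilon$.

\emph{The information in $W'$.} Let $B'$ consist of all registers except site $1$, on which $K$ acts trivially. Let $\iota$ be the maximally mixed state of the other sites. The state
\[
\zeta^{-1}\E_x|x\rangle\langle x|\otimes K(\rho_x\otimes\iota)K^\dagger
\]
on $XB'$ is at most $2^{m-n}\zeta^{-1}I\otimes K(\omega\otimes\iota)K^\dagger$. As $\|K\|$ is bounded in $n$, operator monotonicity of the logarithm gives $H(X|B')\ge n-m-o(n)$. The pair $W'$ describes the bit $X_{i_1}$ given $B'$ and the independent position $i_1$. By subadditivity, for large $n$,
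\[
F(W')=1-\E_iH(X_i|B')\le1-\tfrac1nH(X|B')\le R+\epsilon .
\]

\emph{Turning $W'$ into a channel.} Put $\gamma=(\tau+\epsilon)/R$. If $\gamma>1$, then $v(f;W')=O(1)\le v^*+O(\gamma)$. Otherwise, append one dimension to form
\[
W=\big((1-\gamma)\rho'\oplus\gamma,\ \ (1-\gamma)(D'\oplus(-\Tr D'))\big).
\]
This is a channel. By Lemma~\ref{lem:int}(b), $\chi(W)\le(1-\gamma)(R+\epsilon)+\tau\le R$. Also $v(f;W')\le v(f;W)+O(\gamma)$. In both cases, \eqref{eq:prod} gives $P(u(W'))\le v^*+O(\delta+|u_1|+\epsilon)$. Let $\epsilon\to0$ and use the continuity of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Integrate Lemma~\ref{lem:extract}, using $\int|u_1|\,d\nu\le\sqrt{3\delta}$. By~\eqref{eq:mix}, the upper limit is at most $v^*+O(\sqrt\delta)$, and $\delta$ is arbitrary. If the $\rho_x$ commute, then all the operators $\rho$, $D_T$ and $K$ are diagonal in one basis, so the channel $W$ is classical.
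\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xor}]
The first claim follows from $v(f^{\otimes N};W)=v(f;W)^N$ and $\mu(f^{\otimes N})=\mu(f)^N$. For parity, $v=\|D\|_1^k\le q_R^k$ by~\eqref{eq:dist}, and a binary symmetric channel attains this value.
\end{proof}

\section{Uncomputability}\label{sec:unc}

\begin{defn}
A family of real functions $\Phi(W)$ of a channel is \emph{accessible} if there is an algorithm that, given a member of the family and a rational $\delta>0$, outputs rationals $c_j$ and rational-valued functions $g_j$ such that $|\Phi(W)-\sum_jc_jv(g_j;W)|\le\delta$ for every channel $W$.
\end{defn}

Constants are accessible, since $v(1;W)=1$. Accessible functions have computable bounds. They are closed under rational linear combinations, under products (as $v$ is multiplicative), and under uniform limits with a computable rate. By polynomial approximation, they are also closed under composition with computable continuous functions of finitely many variables.

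\subsection{From Tests to Boolean Functions}

The following theorem turns any accessible function into a random access problem. Its second step is the hashing argument that relates entropy to distinguishability in statistical zero knowledge~\cite{GV,BST}.

\begin{thm}\label{thm:test}
Given an accessible $\Phi$ and rationals $R,\eta\in(0,1)$ and $\gamma>0$, one can compute a partial function $f$ and a total function $f'$ such that, for every channel $W$:
\begin{enumerate}[(a)]
\item if $\chi(W)=R$ and $\Phi(W)\ge\gamma$, then $v(f;W)$ and $v(f';W)$ are at least $(1-\eta)\mu(f)$;
\item if $\chi(W)\le R$ and $\Phi(W)\le0$, then both are at most $\eta\,\mu(f)$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: a conditional entropy.} Let $Z$ be uniform on $\pmo^k$, and let $B$ be the output of $k$ uses of $W$ on $Z$. If $|g|\le1$ and $V$ is a bit drawn from $Z$ with $\E[V|Z]=g(Z)$, then $F(\rho^{\otimes k},D_g)=1-H(V|B)$. Dummy variables do not change $v$, so all the $g_j$ approximating $\Phi$ may be taken on the same $k$ variables, and scaled so that $|g_j|\le1$. By Lemma~\ref{lem:approx}(a), we can compute an approximation of $\Phi$ by a constant plus a linear combination of entropies $H(V_l|B)$.

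Expanding $H(VZ|B)$ in two ways gives
\[
H(V|B)=k-k\chi(W)+H(V|Z)-\sum_{i=1}^kH(Z_i|B\,V\,Z_{<i}),
\]
where $H(V|Z)$ does not depend on $W$. Substitute this for each $H(V_l|B)$ that has a positive coefficient. Then every remaining entropy involving $B$ has a negative coefficient. Combine them into one by choosing a term at random and including that choice in the side information. We have computed a finite rational distribution of $(Z,U,V)$, with $V$ a bit, and rationals $c$, $C\ge0$ and $A>0$, such that
\[
\big|\Phi(W)-c+C\chi(W)+A\,H(V|BU)\big|\le\gamma/4\qquad\text{for every }W.
\]
Put $\theta=(c-CR-\gamma/2)/A$ and $\gamma'=\gamma/(4A)$. In case (a), $H(V|BU)\le\theta-\gamma'$. In case (b), $H(V|BU)\ge\theta+\gamma'$, because $C\ge0$. If $\theta\le0$, case (a) cannot occur, and by~\eqref{eq:dist} a long parity serves as both $f$ and $f'$. So assume $\theta>0$.

\emph{Step 2: a guessing problem.} Take $N$ independent copies. Let $G$ and $G'$ be independent random linear maps from $\mathbb F_2^N$ to $\lceil\theta N\rceil$ bits and to one bit, respectively. Set
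\[
\bar Z=Z^N,\qquad\bar U=(U^N,G,G',GV^N),\qquad\bar V=G'V^N ,
\]
with $\bar V$ written as a sign. The optimal bias of guessing $\bar V$ from $B^N$ and $\bar U$ is
\[
\operatorname{adv}(W)=\sum_uv(g_u;W),\qquad g_u(z)=\E\big[\bar V\,\mathbf 1\{\bar U=u\}\ \big|\ \bar Z=z\big].
\]
Apply Fact~\ref{fact:hash} to $G$ in case (a), and to $(G,G')$ in case (b). For a computable $N$, it gives $\operatorname{adv}(W)\ge1-\eta/8$ in case (a) and $\operatorname{adv}(W)\le\eta/8$ in case (b). Round the conditional probabilities given $\bar Z$ to dyadic rationals, changing $\operatorname{adv}$ by at most $\eta/8$. Then $(\bar U,\bar V)$ is a function of $\bar Z$ and a uniform string $y\in\pmo^L$. Let $\mathcal U$ be the range of $\bar U$.

\emph{Step 3: a partial function.} We must hide $y$ from Bob and show him $\bar U$. The input of $f$ is a triple $(z,w,e)$. The string $w$ has $L$ blocks of $M$ bits, and their parities define $y$. The string $e$ has $|\mathcal U|$ blocks of $M$ bits. Let $e_u$ be the string that is $-1$ throughout block $u$ and $1$ elsewhere. Define
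\[
f(z,w,e)=\begin{cases}\bar V(z,y)&\text{if }e=e_{\bar U(z,y)},\\0&\text{otherwise.}\end{cases}
\]
Then $\mu(f)=2^{-|\mathcal U|M}$. Put $f_u(z,w)=\bar V(z,y)\mathbf 1\{\bar U(z,y)=u\}$, and let $W_{e_u}$ be the product state output on $e_u$. We have
\[
D_f=\mu(f)\sum_uD_{f_u}\otimes W_{e_u}.
\]
Expand $f_u$ in the characters of $y$. The constant term is $g_u$. If $\chi(W)\le R$, each other term contributes at most $\|D\|_1^M\le q_R^M$ to the trace norm. So $|v(f_u;W)-v(g_u;W)|\le2^Lq_R^M$, and the triangle inequality gives
\[
v(f;W)/\mu(f)\le\operatorname{adv}(W)+|\mathcal U|2^Lq_R^M .
\]
If $\chi(W)=R$, then $W_1$ and $W_{-1}$ are at trace distance at least $R$, by~\eqref{eq:dist}. Measure each output of $e$ and threshold the counts in each block. By Hoeffding's inequality, this identifies $u$ except with probability $|\mathcal U|\exp(-MR^2/2)$. Measurement does not increase the trace norm, and $\sum_uv(f_u;W)\le1$. Hence
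\[
v(f;W)/\mu(f)\ge\operatorname{adv}(W)-|\mathcal U|2^Lq_R^M-2|\mathcal U|\exp(-MR^2/2).
\]
Choose $M$ so that the error terms sum to at most $\eta/4$. Then $f$ satisfies (a) and (b) with $\eta/2$ in place of $\eta$.

\emph{Step 4: a total function.} Let $f'$ agree with $f$ on its domain and equal the parity of $M'$ new variables elsewhere. Then $D_{f'}=D_f\otimes\rho^{\otimes M'}+D_{1-|f|}\otimes D^{\otimes M'}$. So $|v(f';W)-v(f;W)|\le q_R^{M'}$ whenever $\chi(W)\le R$. Choose $M'$ with $q_R^{M'}\le\eta\mu(f)/2$.
\end{proof}

\subsection{Correlation Functions Are Accessible}

For a normalized pair with $a\ge0$, let $Q_d=\Tr[(\rho^{1/d}a)^d]\in[0,1]$. This is the quantity behind the sandwiched R\'enyi divergence, and it is multiplicative under tensor products. Hirche and Tomamichel~\cite{HT} showed that regularizing their R\'enyi divergence, which corresponds to $M_d$, gives the sandwiched one. We need a version that is uniform in the dimension.

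\begin{lem}\label{lem:sand}
For every even $d$ one can compute $C$ such that, for every normalized pair with $a\ge0$ and every integer $t\ge1$,
\[
M_d\le CQ_d\qquad\text{and}\qquad Q_d\le C\big(t^dM_d+2^{-t/(2d)}\big).
\]
\end{lem}
\begin{proof}
By H\"older's inequality, the trace in Lemma~\ref{lem:int}(c) has modulus at most $\|\rho^{1/(2d)}a\rho^{1/(2d)}\|_d^d=Q_d$. This gives the first bound.

For $j\in\mathbb Z$, let $\Pi_j$ be the spectral projection of $\rho$ for $[2^j,2^{j+1})$, and put $A_j=2^{j/d}a^{1/2}\Pi_ja^{1/2}$. For $s\in[2^{j-1},2^j]$ we have $\rho/(\rho+s)\ge\Pi_j/2$. Integrating over these intervals gives
\[
M_d\ge2^{-d-1}\sum_j\|A_j\|_d^d .
\]
On the other hand, $\rho^{1/d}\le\sum_j2^{(j+1)/d}\Pi_j$, so
\[
Q_d\le2\sum_{j_1,\dots,j_d}|\Tr A_{j_1}\cdots A_{j_d}| .
\]
By H\"older and AM--GM, the terms with $\max_ij_i-\min_ij_i\le t$ sum to at most $(2t+1)^{d-1}\sum_j\|A_j\|_d^d$. For any other term, let $j=\max_ij_i$ and $o_i=j-j_i$, so that $\sum_io_i>t$. Since $\|a\|\le1$, that term is at most
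\[
2^{\sum_ij_i/d}\Tr\Pi_j\le2^{-\sum_io_i/d}\Tr\rho\Pi_j .
\]
Summing over $j$ and the $o_i$ gives at most $2^{-t/(2d)}(1-2^{-1/(2d)})^{-d}$.
\end{proof}

Fix an even $d\ge4$ and a channel, and write $r=\rho^{1/d}$. For $A\subseteq\mathbb Z_d$ define the correlation function
\[
\Gamma(A)=\Tr\prod_{j=0}^{d-1}\big(r\,a^{\mathbf 1\{j\in A\}}\big).
\]
It is invariant under rotations of $\mathbb Z_d$, and reflections conjugate it. The two-point values are
\begin{equation}\label{eq:two}
\gamma_l=\Gamma(\{0,l\})=\sum_{\mu,\nu}|a_{\mu\nu}|^2\sqrt{\lambda_\mu\lambda_\nu}\,\cosh\Big(\Big(\frac12-\frac ld\Big)\ln\frac{\lambda_\mu}{\lambda_\nu}\Big),\qquad 0<l<d .
\end{equation}
They satisfy $\gamma_l=\gamma_{d-l}$ and $\gamma_1\ge\gamma_2\ge\dots\ge\gamma_{d/2}\ge0$. Put
\[
\Delta=\prod_{l=2}^{d/2}(\gamma_1-\gamma_l)^d\ge0 .
\]

\begin{prop}\label{prop:corr}
The functions $\gamma_l$ and $\Delta\cdot\operatorname{Re}\Gamma(A)$ are accessible, uniformly in $d$, $l$ and $A$.
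\end{prop}
\begin{proof}
For rational $g:\pmo^k\to[0,1]$, let $M_d(g)$ and $Q_d(g)$ refer to the pair $(\rho^{\otimes k},D_g)$. For this pair, $E(\theta)=\frac12v(g-\theta;W)+\frac12v(g+\theta;W)-\theta$. So $M_d(g)$ is accessible, by Lemma~\ref{lem:int}(a) and Riemann sums. Apply Lemma~\ref{lem:sand} to $g^{\otimes N}$ with $t=N^2$. It shows that $M_d(g^{\otimes N})^{1/N}\to Q_d(g)$, uniformly in $W$ and at a computable rate. Hence $Q_d(g)$ is accessible.

Now $Q_d(g)=\Tr[(r^{\otimes k}\sum_T\widehat g(T)a^{\otimes T})^d]$ is a homogeneous polynomial of degree $d$ in $g$. By interpolation its coefficients are accessible, and so is its symmetric multilinear form. Given $A_1,\dots,A_k\subseteq\mathbb Z_d$, evaluate that form on the $d$ characters of the sets $\{i:j\in A_i\}$, $j\in\mathbb Z_d$. The traces factorize over $i$. We conclude that
\begin{equation}\label{eq:sym}
\sum_{\pi}\prod_{i=1}^k\Gamma(\pi A_i)\quad\text{is accessible,}
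\end{equation}
where $\pi$ runs over all permutations of $\mathbb Z_d$.

It remains to undo this symmetrization. Taking every $A_i=\{0,1\}$ in~\eqref{eq:sym} gives the power sums $\sum_{l=1}^{d-1}\gamma_l^k$. The sorted list of $d-1$ real numbers is a computable continuous function of their first $d-1$ power sums. (To define it everywhere, sort the real parts of the roots of the associated polynomial.) The order of the $\gamma_l$ is known, so each $\gamma_l$ is accessible.

Let $p(t)=\prod_{l=2}^{d/2}(t-\gamma_l)$, and consider
\[
\sum_\pi\Gamma(\pi A)\prod_{j\in\mathbb Z_d}p\big(\Gamma(\pi\{j,j+1\})\big).
\]
Expanding $p$ writes this as a combination of sums~\eqref{eq:sym} with accessible coefficients, so it is accessible. A term vanishes if $\pi$ maps some adjacent pair to a non-adjacent one. Only the $d$ rotations and the $d$ reflections survive, and the sum equals $2d\,\Delta\operatorname{Re}\Gamma(A)$.
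\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
Take $d=4$ and $\Phi=\gamma_1-\gamma_2$. By~\eqref{eq:two}, $\Phi$ vanishes on classical channels. Let $\rho=\operatorname{diag}(p,1-p)$ with $h(p)=R$, and let $a$ be the Pauli matrix $X$. The states $W_{\pm1}$ are then pure, so both $\chi(W)$ and the entropy of $\rho$ equal $R$. Since $p\ne1/2$, we have $\Phi(W)>0$. Apply Theorem~\ref{thm:test} with a rational $\gamma\in(0,\Phi(W)]$ and with $\eta/3$ in place of $\eta$. Then use Theorem~\ref{thm:formula}(b) and~(c).
\end{proof}

\subsection{Hiding a Nonlocal Game in a Channel}

Take the game from Fact~\ref{fact:mip}, with questions $q\in[I]$. Enumerate its question--answer pairs as $j=(q,\alpha)\in[J]$, and let $d=8J+8$. Let $p_j(t)=\sum_{l=1}^{2J+1}c_{jl}t^l$ be the rational polynomial that equals $1$ at $j+1$ and vanishes at the other points of
\[
\{1\}\cup\{2,\dots,J+1\}\cup\{1/2,\dots,1/(J+1)\}.
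\]
For any channel define
\[
X_j=\sum_{l=1}^{2J+1}c_{jl}\,r^la\,r^{d/4-l},\qquad Y_j=X_j^\dagger X_j,\qquad Y^{(q)}=\sum_\alpha Y_{q\alpha}.
\]
In an eigenbasis of $\rho$,
\begin{equation}\label{eq:X}
(X_j)_{\mu\nu}=p_j\big((\lambda_\mu/\lambda_\nu)^{1/d}\big)\,a_{\mu\nu}\,\lambda_\nu^{1/4}.
\end{equation}
Each term in the expansion of $\Tr Y_jY_{j'}$ has four factors $a$, separated cyclically by positive powers of $r$ whose exponents sum to $d$. So $\Tr Y_jY_{j'}$ is a rational combination of values $\Gamma(A)$. As it is real, it is the same combination of their real parts. By Proposition~\ref{prop:corr}, the following function is accessible:
\[
\Phi(W)=\Delta\cdot\Big[\|Y^{(1)}\|_2^2-100I^2\Big(\sum_q\|Y^{(q)}-Y^{(1)}\|_2^2+\sum_{(j,j')\text{ forbidden}}\Tr Y_jY_{j'}\Big)\Big].
\]

The next proof uses the description of quantum correlations as Gram matrices of positive semidefinite operators~\cite{SV}.

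\begin{lem}\label{lem:no}
If the machine does not halt, then $\Phi(W)\le0$ for every channel $W$.
\end{lem}
\begin{proof}
Suppose that the bracket is positive. Rescale the $Y_j$ so that $\|Y^{(1)}\|_2=1$, and let $\epsilon=1/(10I)$. Then $\|Y^{(q)}-Y^{(1)}\|_2\le\epsilon$ for all $q$, and the sum over forbidden pairs is at most $\epsilon^2$. Put
\[
Y=Y^{(1)}+\sum_q|Y^{(q)}-Y^{(1)}|,\qquad E_q=Y-Y^{(q)} .
\]
We have $\|Y\|_2\ge1$, $E_q\ge0$ and $\|E_q\|_2\le(I+1)\epsilon\le1/5$. For each $q$, add $E_q$ to one of the $Y_{q\alpha}$. This gives operators $Y'_{q\alpha}\ge0$ with $\sum_\alpha Y'_{q\alpha}=Y$.

Work on the support of $Y$. Let the players share $\|Y\|_2^{-1}\sum_\mu Y|\mu\rangle\otimes|\mu\rangle$. The first uses the measurements $\{Y^{-1/2}Y'_{q\alpha}Y^{-1/2}\}_\alpha$, and the second uses their transposes. On questions $(q,q')$ they answer $(\alpha,\alpha')$ with probability $\Tr[Y'_{q\alpha}Y'_{q'\alpha'}]/\|Y\|_2^2$. On any question pair that is asked, they lose with probability at most
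\[
\frac{\epsilon^2+\Tr E_qY+\Tr YE_{q'}}{\|Y\|_2^2}\le\frac1{100}+\frac25<\frac12 .
\]
This contradicts Fact~\ref{fact:mip}. So the bracket is at most zero, and $\Delta\ge0$.
\end{proof}

\begin{lem}\label{lem:yes}
From $J$ and $R$ one can compute a rational $\gamma>0$ such that, if the machine halts, some channel has $\chi(W)=R$ and $\Phi(W)\ge\gamma$.
\end{lem}
\begin{proof}
Let $\Pi_j$ be the projections on $\mathbb C^N$ from Fact~\ref{fact:mip}. For $0\le j\le J$ let $w_j=(j+1)^d/\sum_{l=0}^J(l+1)^d$. Define a channel $W^0$ on $\mathbb C^{J+1}\otimes\mathbb C^N$ by
\[
\rho^0=\sum_{j=0}^Jw_j|j\rangle\langle j|\otimes\frac{I_N}N,\qquad a^0=\frac1J\sum_{j=1}^J\big(|j\rangle\langle0|+|0\rangle\langle j|\big)\otimes\Pi_j .
\]
This is a channel because $\|a^0\|\le1$ and $\Tr\rho^0a^0=0$. Let $\epsilon=\min\{R,1-R\}$. Let $W$ be the direct sum of $W^0$, with weight $\epsilon$, and a classical erasure channel, with weight $1-\epsilon$. As the erasure probability varies, $\chi(W)$ covers the interval $[\epsilon\chi(W^0),\,\epsilon\chi(W^0)+1-\epsilon]$. This interval contains $R$, so we can arrange that $\chi(W)=R$.

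By~\eqref{eq:X}, $X_j$ vanishes on the classical block, since $p_j(1)=0$. On the other block it retains only the term $|j\rangle\langle0|\otimes\Pi_j$. Hence
\[
Y_j=J^{-2}(\epsilon w_0/N)^{1/2}\,|0\rangle\langle0|\otimes\Pi_j .
\]
All the $Y^{(q)}$ are equal and all forbidden traces vanish. The bracket in $\Phi$ is therefore $\xi J^{-2}$, where $\xi=\epsilon w_0J^{-2}\le1$.

The classical block contributes the same amount to every $\gamma_l$. So, by~\eqref{eq:two}, for $2\le l\le d/2$,
\[
\gamma_1-\gamma_l\ge\gamma_1-\gamma_2=\xi\sum_{j=1}^J\frac{\Tr\Pi_j}N\,j\big((j+1)^{d-2}-(j+1)\big)\ge\xi ,
\]
where we used $\sum_j\Tr\Pi_j=IN$. Thus $\Delta\ge\xi^{d^2}$, and we can take $\gamma=\xi^{d^2+1}J^{-2}$. This number does not depend on $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From the machine, compute the game, the accessible function $\Phi$, and the number $\gamma$ of Lemma~\ref{lem:yes}. Let $f$ and $f'$ be the functions from Theorem~\ref{thm:test}, and put $t=\mu(f)$. If the machine halts, Lemma~\ref{lem:yes} supplies a channel to which part (a) of that theorem applies. If it does not, Lemma~\ref{lem:no} shows that part (b) applies to every channel with $\chi(W)\le R$. Theorem~\ref{thm:formula}(a) turns these statements into the claimed bounds on $\beta_E$.
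\end{proof}

\section{Conclusions}

For a fixed function and a fixed rate, the optimal average bias of classical and of entanglement-assisted random access codes is attained in the limit by simulating a memoryless channel. Classically this yields an algorithm. With entanglement it yields a quantity that can be approximated from below, by enumerating channels, but that cannot be computed within any constant factor. Noise stability describes one natural protocol, and no computable refinement of it describes the entanglement-assisted optimum.

Several questions remain. For $f$-QRACs without entanglement we have only the bounds of Theorem~\ref{thm:formula}(c), and we do not know whether $\beta_Q$ is computable. The biases of the total functions in Theorem~\ref{thm:main} are very small, so our result does not rule out approximating $\beta_E$ within a fixed additive error for total functions. Finally, Theorem~\ref{thm:formula} concerns the average bias and fixed $k$. It would be interesting to treat the worst-case bias, and to learn how fast $k$ can grow with $n$ before memoryless channels cease to be optimal.

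\begin{thebibliography}{99}
\small
\bibitem{ANTV} A.~Ambainis, A.~Nayak, A.~Ta-Shma and U.~Vazirani. Dense quantum coding and a lower bound for 1-way quantum automata. \emph{STOC}, 1999.
\bibitem{BRW} A.~Ben-Aroya, O.~Regev and R.~de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. \emph{FOCS}, 2008.
\bibitem{BST} A.~Ben-Aroya, O.~Schwartz and A.~Ta-Shma. Quantum expanders: motivation and construction. \emph{Theory of Computing} 6, 2010.
\bibitem{BDHSW} C.~H.~Bennett, I.~Devetak, A.~W.~Harrow, P.~W.~Shor and A.~Winter. The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels. \emph{IEEE Trans.\ Inf.\ Theory} 60, 2014.
\bibitem{BHLSW} C.~H.~Bennett, P.~Hayden, D.~W.~Leung, P.~W.~Shor and A.~Winter. Remote preparation of quantum states. \emph{IEEE Trans.\ Inf.\ Theory} 51, 2005.
\bibitem{BSST} C.~H.~Bennett, P.~W.~Shor, J.~A.~Smolin and A.~V.~Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. \emph{IEEE Trans.\ Inf.\ Theory} 48, 2002.
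\bibitem{BMZ} A.~Bhattacharyya, A.~Mehta and Y.~Zhao. On the undecidability of quantum channel capacities. arXiv:2601.22471.
\bibitem{BH} F.~G.~S.~L.~Brand\~ao and A.~W.~Harrow. Quantum de Finetti theorems under local measurements with applications. arXiv:1210.6367.
\bibitem{BDKV} M.~Bun, J.~F.~Doriguello, J.~Kallaugher and N.~Voronova. Characterizing quantum advantage for generalizations of the Boolean hidden matching problem. arXiv:2610.06789.
\bibitem{DM} J.~F.~Doriguello and A.~Montanaro. Quantum random access codes for Boolean functions. \emph{Quantum} 5, 2021. arXiv:2011.06535.
\bibitem{Frenkel} P.~E.~Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum} 7, 2023.
\bibitem{GKKRW} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and R.~de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. \emph{STOC}, 2007.
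\bibitem{GV} O.~Goldreich and S.~Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. \emph{CCC}, 1999.
\bibitem{HJPW} P.~Hayden, R.~Jozsa, D.~Petz and A.~Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. \emph{Commun.\ Math.\ Phys.} 246, 2004.
\bibitem{HT} C.~Hirche and M.~Tomamichel. Quantum R\'enyi and $f$-divergences from integral representations. \emph{Commun.\ Math.\ Phys.} 405, 2024.
\bibitem{ILW} B.~Ibinson, N.~Linden and A.~Winter. Robustness of quantum Markov chains. \emph{Commun.\ Math.\ Phys.} 277, 2008.
\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen. $\mathsf{MIP}^*=\mathsf{RE}$. arXiv:2001.04383.
\bibitem{Kondo} R.~Kondo, Y.~Sato, H.~Yano, Y.~Maeda, K.~Ito and N.~Yamamoto. Random access codes: explicit constructions, optimality, and classical-quantum gaps. arXiv:2604.21274.
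\bibitem{Liu} K.~Liu. Readout locality and storage thresholds for the square-root bound in quantum random access codes. arXiv:2607.15617.
\bibitem{LHC} P.-C.~Liu, C.~Hirche and H.-C.~Cheng. Layer cake representations for quantum divergences. arXiv:2507.07065.
\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur.\ Trans.\ Telecommun.} 19, 2008.
\bibitem{MNY} H.~Mousavi, S.~S.~Nezhadi and H.~Yuen. Nonlocal games, compression theorems, and the arithmetical hierarchy. arXiv:2110.04651.
\bibitem{Nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. \emph{FOCS}, 1999.
\bibitem{PZ} M.~Paw\l{}owski and M.~\.{Z}ukowski. Entanglement-assisted random access codes. \emph{Phys.\ Rev.\ A} 81, 2010.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
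\bibitem{RR} J.~M.~Renes and R.~Renner. One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys. \emph{IEEE Trans.\ Inf.\ Theory} 58, 2012.
\bibitem{Schumacher} B.~Schumacher. Quantum coding. \emph{Phys.\ Rev.\ A} 51, 1995.
\bibitem{SV} J.~Sikora and A.~Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. \emph{Math.\ Program.} 162, 2017.
\bibitem{Stormer} E.~St{\o}rmer. Symmetric states of infinite tensor products of $C^*$-algebras. \emph{J.\ Funct.\ Anal.} 3, 1969.
\bibitem{TCR} M.~Tomamichel, R.~Colbeck and R.~Renner. A fully quantum asymptotic equipartition property. \emph{IEEE Trans.\ Inf.\ Theory} 55, 2009.
\bibitem{QCap} The uncomputability of quantum capacity. arXiv:2612.19998.
\end{thebibliography}

\end{document}
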